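# The Number of Fixed Features Needed for Deep Limit Model-free Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The Deep Limit Model-free (DLMF) method of Wu and Politis attaches a simulated reference variable to each of $n$ observations and fits the responses by least squares. Fresh reference variables are then passed through the fit to imitate the conditional distribution of the response. We determine when this can work for fits that are linear in $k$ features and are computed by ridge or minimum-norm least squares, with the features and the penalty chosen independently of the sample.

For every such fit, the Kolmogorov error for a uniform response independent of the covariates is at least $c\min(1,n/k)^3-C/n$. For every bounded, centered, non-constant response independent of the covariates, consistency requires $k/n\to\infty$. Conversely, we construct ReLU features that are consistent whenever $k/n\to\infty$, assuming a bounded response, a Lipschitz conditional distribution function and a design density on $[0,1]^d$ bounded above and below. For large $n$ and $2n\le k\le n^{1+1/(3d+7)}$, the optimal worst-case error over this class is $(n/k)^3$ up to a factor of order $\log^3(k/n)$.

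## 1 Introduction

A prediction interval for a response $Y$ at a covariate value $x$ depends on the whole conditional distribution function $F(y\mid x)$. The Model-free principle of Politis (2015) reaches this distribution by transforming a simple reference variable $Z$. Wu and Politis (2024) proposed to learn the transformation with a neural network. They simulate $Z_1,\dots,Z_n$, minimize

$$\sum_{i=1}^n\big(Y_i-H(X_i,Z_i)\big)^2 \tag{1}$$

over networks $H$, and estimate $F(\cdot\mid x)$ by the distribution of $\widehat H(x,Z)$. The attraction is that (1) is an ordinary regression. Other conditional generators are trained with a loss that compares distributions; see Zhou et al. (2023) and Chen et al. (2026).

The consistency proof of Wu and Politis uses latent reference variables satisfying $Y_i=H_0(X_i,Z_i)$, and networks of pseudo-dimension less than $n$. The simulated $Z_i$ in their algorithm are instead independent of the data. The population minimizer of (1) is then $\mathbb E(Y\mid X)$, which ignores $Z$. This averaging effect of squared loss is well known (Mathieu et al., 2016). If the method is to recover a distribution, it has to do so through overfitting.

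A simple example shows that overfitting can succeed. Let $Y\sim N(0,\sigma^2)$ be independent of $X$, let $Z\sim N(0,I_k)$ with $k=2n$, and fit $H(x,z)=\beta^\top z$ by minimum-norm least squares. Then $\|\widehat\beta\|^2\to\sigma^2$ in probability; compare Hastie et al. (2022). So $\widehat H(x,Z)$ has the correct limiting distribution. This output is always Gaussian, however. We ask whether other features can reproduce other distributions, and how many are needed.

Two lines of work are closest to this question. Nakkiran and Bansal (2020) conjectured that interpolating classifiers reproduce the label distribution at test points. They proved this for the nearest-neighbor rule and observed it for networks and thresholded kernel machines. On the side of lower bounds, Holzmüller (2021) showed that minimum-norm regression on $k\ge n$ features has noise variance at least $\sigma^2n/(k+1-n)$, under moment and full-rank conditions. Related bounds are due to Muthukumar et al. (2020) and Mourtada (2022). Variance bounds do not settle our question, since the desired variance is $\sigma^2$ and the example attains it. We know of no earlier lower bound on the distributional error that holds for all feature maps.

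In this paper, we answer the question for ridge and minimum-norm fits on features fixed in advance. For bounded, centered, pure-noise responses, no choice of $O(n)$ features is consistent. In particular, the regime $k<n$, which is the linear counterpart of the pseudo-dimension condition above, always fails for such responses. On a Lipschitz class of conditional distributions, any divergence of $k/n$ is enough for suitable features. Over a polynomial range of $k$, the best error on that class is $(n/k)^3$ up to logarithms. Our results do not cover trained hidden layers, early stopping, or penalties tuned on the data.

Section 2 defines the estimator and shows that consistency forces it to resample the responses. Section 3 gives the lower bounds and Section 4 the construction. Section 5 concludes, and all proofs are in the Appendix.

## 2 DLMF prediction with fixed features

### 2.1 The estimator

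Let $(X_i,Y_i)$, $i=0,\dots,n$, be i.i.d., where index $0$ denotes the future observation. Let $Z_0,\dots,Z_n$ be i.i.d. from a reference distribution $F_Z$, independent of the data, and put $U_i=(X_i,Z_i)$. Throughout, we assume:

- **A1** The fit is $\widehat H(u)=\widehat\beta^\top\phi(u)$, where $\phi$ is a measurable map into $\mathbb R^k$ and $\widehat\beta$ minimizes $\sum_{i=1}^n(Y_i-\beta^\top\phi(U_i))^2+\rho\|\beta\|^2$ for some $\rho\ge0$. If $\rho=0$, the minimizer of least Euclidean norm is taken.

We call $(F_Z,\phi,\rho)$ a *$k$-feature scheme*. It may depend on $n$ but not on the sample. There is no moment, rank or smoothness condition on $\phi$, and the dimension of $Z$ is arbitrary.

**Remark 2.1.** A1 covers training the output layer of a network of any depth. It also covers a network linearized at initialization with its initial output subtracted, in which case $k$ is the number of parameters. Our lower bounds extend to random features independent of the sample by conditioning on them.

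Let $\widehat F(y\mid x)=\mathbb P_Z(\widehat H(x,Z)\le y)$. We measure accuracy by

$$\mathcal R=\mathbb E\sup_y\big|\widehat F(y\mid X_0)-F(y\mid X_0)\big|.$$

For continuous $F$, the supremum is the largest coverage error, over all nominal levels, of the one-sided quantile prediction intervals based on $\widehat F$.

### 2.2 Consistency forces resampling

Let $\Phi$ be the matrix with rows $\phi(U_1)^\top,\dots,\phi(U_n)^\top$. Under A1,

$$\widehat H(U_0)=\sum_{i=1}^nW_iY_i,\qquad W=(\Phi\Phi^\top+\rho I)^{+}\,\Phi\,\phi(U_0). \tag{2}$$

If $Y$ is independent of $X$, then $W$ is independent of the responses. With $e_i$ the standard basis vectors, define

$$\Delta(w)=\min\Big\{1,\ \min_{i,\pm}\|w\pm e_i\|\Big\}.$$

Thus $\Delta(W)=0$ means that the fit returns one training response, up to sign.

**Lemma 2.1.** *Let $Y,Y_1,Y_2,\dots$ be i.i.d., bounded, non-constant and of mean zero. Let $W$ and $W^{(n)}$ be finite random vectors independent of them.*

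*(i) If $\sum_iW_i^{(n)}Y_i$ converges in distribution to $Y$, then $\mathbb E\Delta(W^{(n)})^2\to0$.*

*(ii) If $Y$ is uniform on $[-1,1]$, then, for an absolute constant $C$,*
$$\mathbb E\Delta(W)^2\le C\sup_y\Big|\mathbb P\Big(\sum_iW_iY_i\le y\Big)-\mathbb P(Y\le y)\Big|.$$

The lemma is in the spirit of classical results on identically distributed linear forms; see Kagan et al. (1973). It reduces the statistical problem to one about the geometry of least squares.

## 3 A lower bound for all feature maps

Our main result limits how closely least squares can imitate resampling.

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that, for all $n,k\ge1$, every distribution of $X$ and every $k$-feature scheme, the weights in (2) satisfy*
$$\mathbb E\Delta(W)^2\ \ge\ c\min(1,n/k)^3-C/n.$$

Together with Lemma 2.1, this gives the following limits on DLMF prediction.

**Theorem 3.2.** *Assume A1, and let $Y$ be independent of $X$.*

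*(i) If $Y$ is uniform on $[-1,1]$, then $\mathcal R\ge c\min(1,n/k)^3-C/n$, with absolute constants $c,C>0$.*

*(ii) Let $Y$ be bounded, non-constant and of mean zero. If $\widehat H(U_0)$ converges in distribution to $Y$ along a sequence of $k_n$-feature schemes, then $k_n/n\to\infty$. In particular, this holds if $\mathcal R\to0$.*

**Remark 3.1.** Both statements hold even if the features are designed with knowledge of the distribution of $Y$. Boundedness cannot be dropped from (ii), by the Gaussian example in Section 1. Truncating $\widehat H$ to $[-M,M]$ with $M\ge1$ does not help in (i), because it leaves the Kolmogorov distance to the uniform law unchanged.

**Remark 3.2 (Origin of the exponent).** Informally, the proof conditions on $n-3$ observations and pairs a typical input with a neighbor drawn from a set of probability about $1/k$. Each pair defines a residual direction in $\mathbb R^k$. The dimension forces two independent directions to have mean squared correlation at least of order $1/k$. Apart from near collisions, such correlation spoils the resampling property on the four points involved. The contribution of these quadruples is of order $k^{-3}$, and a sample offers about $n^3$ choices for their three training points.

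## 4 Features that attain the bound

For the converse, fix $d\ge1$ and $L\ge1$, and assume:

- **A2** $X$ has a density on $[0,1]^d$ with values in $[1/L,L]$, $|Y|\le1$, and $|F(y\mid x)-F(y'\mid x')|\le L(|y-y'|+\|x-x'\|)$.

### 4.1 The construction

Take $Z\sim\mathrm{Uniform}[0,1]$ and $\rho=0$. Let $J\ge3$ be an integer with $nJ^{-d-2}\ge2L\log J$. We partition $[0,1]^d\times[0,1]$ in three stages. The last two stages cut only in the $z$ direction.

1. **Cells.** Each cell is the product of a cube of side $1/J$ and an interval of length $1/J^2$.
2. **Leaves.** In each cell, set aside a *reserve* of volume $L\log J/n$. Cut the reserve into equal leaves of volume at most $(J\log J)^{-1/2}/n$. Cut the remainder into equal leaves of volume at most $J^{-1/3}/n$. Use as few leaves as possible.
3. **Pieces.** Cut each leaf into $2^m$ equal pieces, where $m=\lceil\log_2J\rceil$, and label them by binary strings. The $j$-th *bit* of a leaf is the function equal to the $j$-th digit of the label on that leaf, and to zero elsewhere.

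List the cell indicators, the indicators of non-reserve leaves, the indicators of reserve leaves, and the bits, in this order, as $\psi_1,\psi_2,\dots$. The features are $\phi_j=\eta^j\psi_j$ for a sufficiently small $\eta>0$.

The bits let a leaf containing two observations return one of their responses rather than their average. The reserve supplies a response for all empty leaves of its cell. Features on very different scales have been used before to make interpolation harmless (Haas et al., 2023). Here they pass individual responses on to test points.

### 4.2 The optimal error

**Theorem 4.1.** *For $n\ge2$ and $k\ge2n$, there is a $k$-feature scheme, with scalar uniform $Z$, $\rho=0$ and features computed by a ReLU network, such that for every distribution satisfying A2,*
$$\mathcal R\le C\left\{\Big(\frac nk\log\frac kn\Big)^3+\Big(\frac{\log^3k}{k}\Big)^{2/(2d+5)}+\Big(\frac{\log n}{n}\Big)^{1/(d+2)}\right\}.$$
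*The constant $C$ depends only on $d$ and $L$.*

Let $\mathcal R^*(n,k)$ be the infimum, over $k$-feature schemes, of the worst-case risk under A2.

**Corollary 4.1.** *We have $\mathcal R^*(n,k_n)\to0$ if and only if $k_n/n\to\infty$. Moreover, for all large $n$ and $2n\le k\le n^{1+1/(3d+7)}$,*
$$c\,(n/k)^3\le\mathcal R^*(n,k)\le C\,(n/k)^3\log^3(k/n).$$

**Remark 4.1.** The construction is very ill-conditioned. Its purpose is to show that the threshold and the exponent in Section 3 cannot be improved.

## 5 Conclusion

With fixed features, ridge or minimum-norm regression on simulated reference variables can be made uniformly consistent under A2 exactly when the number of features per observation diverges. In the range of Corollary 4.1, the best error is the inverse cube of that ratio, up to logarithms.

For larger $k$ our bounds need not match. Ignoring logarithms, the rate $n^{-1/(d+2)}$ requires at least $n^{1+1/(3d+6)}$ features and is reached with $n^{1+1/(2d+4)}$. We leave open the exact exponent for this rate, and the corresponding question for trained hidden layers.

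## Appendix: Proofs

We use the inequality of Welch (1974) in the following form. For a finite measure $\nu$ and a bounded measurable map $v$ into $\mathbb R^k$,

$$\iint\langle v(s),v(t)\rangle^2\,\nu(ds)\,\nu(dt)\ge\frac1k\Big(\int\|v\|^2d\nu\Big)^2. \tag{3}$$

This is $\operatorname{tr}(M^2)\ge(\operatorname{tr}M)^2/k$ for $M=\int vv^\top d\nu$.

### Proof of Lemma 2.1

Write $T_w=\sum_iw_iY_i$ and $\sigma^2=\mathbb EY^2$. Let $[y_-,y_+]$ be the smallest interval containing the support of $Y$. We first show that for each $\eta>0$ there is $\tau>0$ such that, for deterministic $w$,

$$\mathbb P\big(T_w\notin[y_--\tau,y_++\tau]\big)\le\tau\quad\Longrightarrow\quad\|w\|_\infty\le1+\eta,\quad\|w\|^2\le\|w\|_\infty+\eta. \tag{4}$$

Otherwise, take counterexamples $w^{(m)}$ with $\tau=1/m$. Their norms are bounded, by $\mathbb ET_w^4\le C\|w\|^4$ and the Paley–Zygmund inequality. Sort their coordinates by decreasing modulus and pad with zeros. Along a subsequence, $w^{(m)}\to w^*$ coordinatewise and $\|w^{(m)}\|^2\to\|w^*\|^2+s^2$ for some $s\ge0$.

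Since $|w_i^{(m)}|\le C/\sqrt i$, Lindeberg's theorem applied to the tails shows that $T_{w^{(m)}}$ converges in distribution to $T_{w^*}+s\sigma N$, with $N$ an independent standard normal variable. This limit is supported in $[y_-,y_+]$, so $s=0$. Diameters of supports add under independent summation, so $\|w^*\|_1\le1$. Hence
$$\lim\|w^{(m)}\|^2=\|w^*\|^2\le\|w^*\|_\infty=\lim\|w^{(m)}\|_\infty\le1.$$
This contradiction proves (4).

*(i)* Write $W=W^{(n)}$. Markov's inequality and (4) give $\|W\|_\infty\le1+o_p(1)$ and $\|W\|^2\le\|W\|_\infty+o_p(1)$. With $B=\max(y_-^2,y_+^2)$, Jensen's inequality gives
$$\mathbb E\min(\sigma^2\|W\|^2,B)\ge\mathbb E\min(T_W^2,B)\to\sigma^2.$$
So $\|W\|$ and $\|W\|_\infty$ both tend to $1$ in probability. The claim follows from $\Delta(W)^2=\min\{1,\|W\|^2-2\|W\|_\infty+1\}$.

*(ii)* Put $\eta=1/108$ and $g(w)=\mathbb P(|T_w|>1)$. We claim that

$$\min(\|w\|^2,3)-1+\eta\,\Delta(w)^2\le Cg(w). \tag{5}$$

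This is trivial if $g(w)>\tau$, so we may assume the conclusion of (4). Let $a=\|w\|_\infty$. If $a\le1-2\eta$, the left side of (5) is nonpositive.

Otherwise $b=a-1\in[-2\eta,\eta]$ and $s^2=\|w\|^2-a^2\le3\eta=1/36$. The left side of (5) is then at most
$$2b+2b^2+2s^2\le3(b+s/3)_+.$$
Let $T'$ be $T_w$ without the term of largest coefficient in modulus. It is symmetric, with $\mathbb ET'^2=s^2/3$ and $\mathbb ET'^4\le3(\mathbb ET'^2)^2$. Paley–Zygmund gives $\mathbb P(|T'|\ge s/3)\ge4/27$. Therefore
$$g(w)\ge\frac4{27}\,\mathbb P(aY>1-s/3)=\frac4{27}\,\frac{(b+s/3)_+}{2a},$$
which proves (5).

Let $D$ be the Kolmogorov distance in the statement. Then $\mathbb Eg(W)\le2D$, and $\mathbb E\min(\|W\|^2,3)\ge3\,\mathbb E\min(T_W^2,1)\ge1-6D$. Taking expectations in (5) finishes the proof. ∎

### Proof of Theorem 3.1

We may assume $n\ge8$ by enlarging $C$, and $k\ge n$ by adding zero features. The weights at $\rho=0$ are pointwise limits of ridge weights, and $\Delta$ is bounded and continuous. So we may assume $\rho>0$, and then $\rho=1$ by rescaling $\phi$.

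Let $\mu$ be the law of $U_0$. Fix an absolute constant $\delta\le1/20$, small enough for Step 5. Constants $c,C$ may depend on $\delta$, but those in $O(\cdot)$ do not.

To a point $u$ attach the vector $\zeta_u=(\phi(u),o_u)$, where the $o_u$ are orthonormal. Differently named points get different $o_u$, even if their locations coincide. For a finite training family $V$ not containing $u$, the ridge weights $w^V(u)$ are the coefficients of the orthogonal projection of $\zeta_u$ onto the span of $\{\zeta_t:t\in V\}$. Projecting in two stages gives, for $V'\subset V$,

$$w^{V'}(u)=w^V(u)|_{V'}+\sum_{t\in V\setminus V'}w^V_t(u)\,w^{V'}(t). \tag{6}$$

**Step 1: Nearby sample sizes.** Let $\varepsilon_m$ be the value of $\mathbb E\Delta(W)^2$ for $m$ training points and the same features. Take i.i.d. points $0$ and $1$, and a family $V$ of $m-1$ further points. Write
$$w^{V\cup\{1\}}(0)=(v_0,\alpha_0),\qquad w^{V\cup\{0\}}(1)=(v_1,\alpha_1),$$
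and let $\Delta_0,\Delta_1$ be the values of $\Delta$ at these vectors. Two applications of (6) give
$$(1-\alpha_0\alpha_1)\,w^V(0)=v_0+\alpha_0v_1.$$

If $\Delta_0,\Delta_1\le1/2$ and $|\alpha_0|\le1/4$, then $\|w^V(0)-v_0\|\le C|\alpha_0|$ and $\Delta(v_0)\le\Delta_0$. Since $\Delta\le1$, in all cases
$$\Delta(w^V(0))^2\le C\big(\Delta_0^2+\Delta_1^2+\alpha_0^2\,\mathbf 1\{\Delta_0\le1/2\}\big).$$
By exchangeability, the last term has expectation at most $C/m$. Thus $\varepsilon_{m-1}\le C(\varepsilon_m+1/m)$, and
$$\varepsilon:=\max_{n-3\le m\le n}\varepsilon_m\le C(\varepsilon_n+1/n).$$

It suffices to prove $\varepsilon\ge c(n/k)^3$. In doing so we may assume

$$\varepsilon\le c_1(n/k)^2 \tag{7}$$

for a sufficiently small absolute constant $c_1$.

**Step 2: Local weights and a counting bound.** Let $S$ be a sample of size $n-3$, with feature matrix $\Phi_S$. Let $\xi_u$ be the residual of $\zeta_u$ after projection onto the span of the vectors of $S$. Put $a_u=(I+\Phi_S^\top\Phi_S)^{-1/2}\phi(u)$. By the Woodbury identity, the $\xi_u$ have the same inner products as the vectors $(a_u,o_u)$, and we identify the two. Since $w^S(u)=\Phi_S(I+\Phi_S^\top\Phi_S)^{-1}\phi(u)$, we also have $\|w^S(u)\|\le\|a_u\|$.

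For a family $T$ of at most three points, let $w(u;T)$ be the projection coefficients of $\xi_u$ on $\{\xi_t:t\in T\}$. These are the $T$-coordinates of $w^{S\cup T}(u)$, and they also satisfy (6). Say that *$u$ copies $t$ in $T$* if $w(u;T)$ is within distance $\delta$ of $e_t$ or $-e_t$. Define
$$P_t(u;T)=\frac{w_t(u;T)^2}{1+\|w(u;T)\|^2},\qquad Q_t(u;T)=P_t(u;T)\,\mathbf 1\{u\text{ does not copy }t\text{ in }T\}.$$

Let $G_0=\{u:1/2\le\|w^S(u)\|\le2\}$, so that $\mathbb E\mu(G_0)\ge1-4\varepsilon$. For a function $g$ of $S$ and several points, $\mathbb I[g]$ denotes the result of integrating each point over $G_0$ against $\mu$ and then taking the expectation over $S$. We claim that, for $j=1,2,3$,

$$\mathbb I\Big[Q_{t_1}(t_0;t_1,\dots,t_j)\prod_{l=2}^j\sum_{i=0}^{l-1}P_{t_l}(t_i;t_l,\dots,t_j)\Big]\le\frac{C\varepsilon}{n^j}. \tag{8}$$

For a full weight vector $w$, put
$$p_t(w)=\frac{w_t^2}{1+\|w\|^2},\qquad q_t(w)=p_t(w)\,\mathbf 1\{\min_\pm\|w\pm e_t\|>\delta\}.$$
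Then $\sum_tp_t(w)\le1$. Considering the cases $\Delta(w)\le\delta$ and $\Delta(w)>\delta$ gives $\sum_tq_t(w)\le\Delta(w)^2/\delta^2$.

If $u$ and all points of $T$ lie in $G_0$, then (6) gives $1+\|w^{S\cup T}(u)\|^2\le C(1+\|w(u;T)\|^2)$. Also, if the full vector is within $\delta$ of $\pm e_t$, so is its restriction to $T$. With $V=S\cup\{t_1,\dots,t_j\}$, the integrand in (8) is therefore at most a constant times
$$q_{t_1}\big(w^V(t_0)\big)\prod_{l=2}^j\sum_{i=0}^{l-1}p_{t_l}\big(w^{V\setminus\{t_1,\dots,t_{l-1}\}}(t_i)\big).$$

Drop the restriction to $G_0$. As $V$ is an i.i.d. sample, we may average this expression over all ordered $j$-tuples of distinct members of $V$ without changing its expectation. There are at least $(n/2)^j$ such tuples. Summing over $t_j$, then $t_{j-1}$, and so on, gives at most $j!\,\Delta(w^V(t_0))^2/\delta^2$. This proves (8). The same argument with $p$ in place of $q$ gives the first of the bounds

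$$\mathbb I[P_t(u;t)]\le C/n,\qquad\mathbb I[Q_t(u;t)]\le C\varepsilon/n. \tag{9}$$

**Step 3: Twins and clones.** Let $r(u,t)$ be the cosine of the angle between $\xi_u$ and $\xi_t$, and let $\theta(u,t)=\sqrt{1-r(u,t)^2}$. Then $r(u,t)^2=w(u;t)\,w(t;u)$. The function $\theta$ satisfies the triangle inequality, because it is the operator-norm distance between the projections onto the two lines.

Call $u$ and $t$ *twins*, written $u\sim t$, if $|w(u;t)|$ and $|w(t;u)|$ both lie in $[1-\delta,1+\delta]$. Twins satisfy
$$\theta(u,t)^2\le2\delta,\qquad\|\xi_u\|=(1+O(\delta))\|\xi_t\|,\qquad P_t(u;t)\ge1/3.$$
From (8) we obtain

$$\mathbb I\big[Q_t(u;t,t')\,\mathbf 1\{t'\sim t\text{ or }t'\sim u\}\big]\le C\varepsilon/n^2, \tag{10}$$

$$\mathbb I\big[Q_t(u;u',t,t')\,\mathbf 1\{u\sim u',\ t\sim t'\}\big]\le C\varepsilon/n^3. \tag{11}$$

The first is immediate. For the second, one of $|w(t';u')|$ and $|w(u';t')|$ is at most $1$. In the former case, (6) gives
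$$1-\delta\le|w(u;u')|=\big|w_{u'}(u;u',t')+w_{t'}(u;u',t')\,w(t';u')\big|\le\sqrt2\,\|w(u;u',t')\|.$$
In the latter case the same lower bound holds for $\|w(t;u',t')\|$. So some $t_2\in\{u',t'\}$ has $P_{t_2}(u;u',t')+P_{t_2}(t;u',t')\ge c$. The remaining point $t_3$ is a twin of $u$ or of $t$. Apply (8) with $t_0=u$ and $t_1=t$ to both possible orders of $u',t'$. This proves (11).

Next, pairs that are not twins carry little correlation:

$$\mathbb I\big[r(u,t)^2\,\mathbf 1\{u\not\sim t\}\big]\le C\sqrt\varepsilon/n. \tag{12}$$

To see this, write $P,Q$ for $P_t(u;t),Q_t(u;t)$, and $P',Q'$ for the same quantities with $u,t$ exchanged. If one of the two weights exceeds $2$ in modulus, then $Q+Q'\ge4/5$. Otherwise $r^2\le5\sqrt{PP'}$, and $u\not\sim t$ means that $P=Q$ or $P'=Q'$. Hence the integrand is at most $C(Q+Q'+\sqrt{PQ'}+\sqrt{P'Q})$. Now use (9) and Cauchy–Schwarz.

Call $u'$ a *clone* of $u$ if $u'\sim u$ and $\|a_u-w(u;u')a_{u'}\|\le1/2$. Clones are also rare:

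$$\mathbb I\big[\mathbf 1\{u'\text{ is a clone of }u\}\big]\le C\sqrt\varepsilon/n. \tag{13}$$

Suppose that $u'$ and $u''$ are both clones of $u$. Put $\alpha'=w(u;u')$, $\alpha''=w(u;u'')$, $\omega=(\omega',\omega'')=w(u;u',u'')$ and $v=a_u-\omega'a_{u'}-\omega''a_{u''}$. The normal equations and the optimality of $\omega$ give
$$\omega'=\langle a_{u'},v\rangle,\qquad\omega''=\langle a_{u''},v\rangle,\qquad\|v\|^2+\|\omega\|^2\le\tfrac14+(1+\delta)^2.$$
If $u$ copied either point in $\{u',u''\}$, we would have $\|\omega\|\ge1-\delta$, and so
$$(1-\delta)^2-\delta(1+\delta)\le|\alpha'\omega'-\alpha''\omega''|\le\|\alpha'a_{u'}-\alpha''a_{u''}\|\,\|v\|\le\sqrt{\tfrac14+4\delta}.$$
This is false for $\delta\le1/20$, so $u$ copies neither point.

Moreover, $\alpha'=\omega'+\omega''w(u'';u')$ and $|w(u'';u')|\le\|\xi_{u''}\|/\|\xi_{u'}\|\le2$, so $\|\omega\|\ge c$. Therefore $Q_{u'}(u;u',u'')+Q_{u''}(u;u',u'')\ge c$. By (10), such triples have $\mathbb I$-measure at most $C\varepsilon/n^2$. Cauchy–Schwarz gives (13).

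**Step 4: A measure on close pairs.** Let $G$ be the set of $u\in G_0$ whose twins in $G_0$ have measure at most $K/n$. By (7), (9) and Markov's inequality, we can fix an absolute $K\ge1$ with $\mathbb E\mu(G)\ge3/4$.

Put $h=10^{-4}/k$. For $u\in G$, define
$$R(u)=\sup\big\{s\in[0,1]:\mu\{t\in G:\theta(u,t)<s\}\le h\big\},\qquad N(u)=\{t\in G:\theta(u,t)\le R(u)\}.$$
Then $\mu(N(u))\ge h$ whenever $R(u)<1$, and always

$$\mu\{t\in G:\theta(u,t)<R(u)\}\le h. \tag{14}$$

Let $B=\{u\in G:R(u)>\sqrt{2\delta}\}$. By (14), the twins in $G$ of a point of $B$ have measure at most $h$. Apply (3) on $B$ to the vectors $a_u/\sqrt{1+\|a_u\|^2}$, whose squared norms are at least $1/5$:
$$\frac{\mu(B)^2}{25k}\le\iint_{B^2}r^2\,d\mu\,d\mu\le h+\iint_{G_0^2}r^2\,\mathbf 1\{u\not\sim t\}\,d\mu\,d\mu.$$
By (7) and (12), $\mathbb E\mu(B)\le1/8$.

Define a measure $\pi$ on pairs $(u,u')$, depending on $S$, as follows. Take $u$ from $\mu$ restricted to $G\setminus B$, and take $u'$ from $\mu$ conditioned on $N(u)$. Keep the pair only if $u'$ is a twin of $u$ and is not a clone of $u$.

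Before this last restriction, the density with respect to $\mu\otimes\mu$ is at most $1/h$, and every pair has $r^2\ge1-2\delta$. By (12) and (13), the expected discarded mass is at most $C\sqrt\varepsilon/(nh)$, which is at most $1/8$ by (7). Thus:

- the total mass of $\pi$ has expectation at least $1/2$;
- $\pi\le h^{-1}\mu\otimes\mu$, and $\pi$ is carried by twins in $G$;
- its first marginal is at most $\mu$, and both marginals are at most $K(nh)^{-1}\mu$.

For a retained pair, put $\beta_{uu'}=\xi_u-w(u;u')\xi_{u'}$. Its component in $\mathbb R^k$ has squared norm greater than $1/4$, and its other component has squared norm at most $1+(1+\delta)^2$. So the component in $\mathbb R^k$ carries at least one tenth of the squared norm. Only this component contributes to inner products between different pairs. By (3) and Jensen's inequality,
$$\mathbb E\iint\cos^2(\beta_{uu'},\beta_{tt'})\,d\pi\,d\pi\ge\frac1{400k}.$$

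Let $\Lambda=\langle\beta_{uu'},\beta_{tt'}\rangle/\|\beta_{tt'}\|^2$. When $\|\beta_{tt'}\|\le\|\beta_{uu'}\|$, the squared cosine is at most $\min(1,\Lambda^2)$. By symmetry between the two pairs,

$$\mathbb E\iint\min(1,\Lambda^2)\,d\pi\,d\pi\ge\frac1{800k}. \tag{15}$$

**Step 5: An inequality for four points.** For $u\sim u'$ and $t\sim t'$, we claim that

$$\min(1,\Lambda^2)\le CD+\mathbf 1\{\theta(u,t)<\theta(u,u')\}+\mathbf 1\{\theta(u',t)<\theta(t,t')/3\}, \tag{16}$$

where
$$D=\sum_{s\in\{t,t'\}}\big[Q_{u'}(s;u')+Q_s(u';t,t')+Q_s(u;u',t,t')\big].$$

We may assume $D<4/5$. Then $|w(t;u')|$, $|w(t';u')|$ and $\|w(u';t,t')\|$ are at most $2$. Write
$$\alpha=w(u;u'),\qquad(\omega_0,\omega_1,\omega_2)=w(u;u',t,t'),\qquad(\lambda,\lambda')=w(u';t,t').$$
For any further point $s$, we have $w_t(s;t,t')=\langle\xi_s,\beta_{tt'}\rangle/\|\beta_{tt'}\|^2$. Hence $\Lambda=w_t(u;t,t')-\alpha\lambda$. By (6),
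$$w_t(u;t,t')=\omega_1+\omega_0\lambda,\qquad\alpha=\omega_0+\omega_1w(t;u')+\omega_2w(t';u').$$
It follows that

$$|\omega_0-\alpha|\le2(|\omega_1|+|\omega_2|),\qquad|\Lambda|\le|\omega_1|+2|\lambda|(|\omega_1|+|\omega_2|). \tag{17}$$

Below, copying by $u$ refers to the family $\{u',t,t'\}$, and copying by $u'$ refers to $\{t,t'\}$.

*Case 1: $u$ copies neither $t$ nor $t'$.* By (17),
$$D\ge\frac{\omega_1^2+\omega_2^2}{1+\|\omega\|^2}\ge c\min(1,\omega_1^2+\omega_2^2)\ge c\min(1,\Lambda^2).$$

*Case 2: $u$ copies $t'$, and $u'$ does not copy $t$.* Now $\|\omega\|\le2$, so $\omega_1^2+\lambda^2\le5D$. By (17), $\Lambda^2\le CD$.

*Case 3: either $u$ copies $t$, or $u$ copies $t'$ and $u'$ copies $t$.* Put $\sigma=\theta(t,t')$ and $\ell=\theta(u',t)>0$. We may assume $\sigma\le3\ell$, since otherwise the last indicator in (16) equals $1$. Then $\theta(u',t')\le4\ell$. We show that $\theta(u,t)<\theta(u,u')$.

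Scale all four vectors by a common factor so that $\|\xi_u\|=1$. The projection $\widehat\xi=\omega_0\xi_{u'}+\omega_1\xi_t+\omega_2\xi_{t'}$ has norm between $|r(u,u')|\ge1-\delta$ and $1$. Twins have norms equal up to a factor $1+O(\delta)$, and copying gives $\|\widehat\xi\|=(1+O(\delta))\|\xi_t\|+O(\delta)$. So all four vectors have norm $1+O(\delta)$.

Write $|v|_s$ for the distance from $v$ to the line through $\xi_s$; this is a seminorm in $v$. For $s\in\{u',t\}$, Pythagoras gives
$$\theta(u,s)^2=\|\xi_u-\widehat\xi\|^2+|\widehat\xi|_s^2.$$
It therefore suffices to show $|\widehat\xi|_t<|\widehat\xi|_{u'}$.

If $u$ copies $t$, then $|\widehat\xi|_t=O(\delta\ell)$ and $|\widehat\xi|_{u'}=\ell+O(\delta\ell)$. The inequality holds for small $\delta$.

In the other alternative,
$$|\widehat\xi|_t=\sigma+O(\delta\ell),\qquad|\widehat\xi|_{u'}=\theta(u',t')+O(\delta\ell).$$
Write $\xi_{u'}=\lambda\xi_t+\lambda'\xi_{t'}+v$, with $v$ orthogonal to $\xi_t$ and $\xi_{t'}$. Here $|\lambda|=1+O(\delta)$ and $|\lambda'|\le\delta$. Subtracting the identities
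$$|\xi_{u'}|_{t'}^2=\lambda^2|\xi_t|_{t'}^2+\|v\|^2,\qquad|\xi_{u'}|_t^2=\lambda'^2|\xi_{t'}|_t^2+\|v\|^2$$
gives $\theta(u',t')^2=\sigma^2+\ell^2+O(\delta\ell^2)$. Since $\sigma\le3\ell$,
$$|\widehat\xi|_{u'}-|\widehat\xi|_t=\sqrt{\sigma^2+\ell^2}-\sigma+O(\delta\ell)\ge\big(\sqrt{10}-3-O(\delta)\big)\ell>0$$
for small $\delta$. This proves (16).

**Step 6: Integration.** Fix $(u,u')$ and integrate the two indicators in (16) over $(t,t')$ against $\pi$. The first contributes at most $h$, by (14) and $\theta(u,u')\le R(u)$.

The second requires $t$ to lie in $E=\{t\in G:\theta(u',t)<R(t)/3\}$. If $E$ is nonempty, choose $t^*\in E$ with $R(t^*)\ge\frac12\sup_ER$. By the triangle inequality, every $t\in E$ has $\theta(t^*,t)<R(t^*)$. So $\mu(E)\le h$ by (14), and this indicator also contributes at most $h$.

For the three kinds of terms in $D$, use the bounds on $\pi$ from Step 4 together with (9), (10) and (11), respectively:
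$$\mathbb E\iint D\,d\pi\,d\pi\le C\left[\frac1{(nh)^2}\frac\varepsilon n+\frac1{nh}\frac1h\frac\varepsilon{n^2}+\frac1{h^2}\frac\varepsilon{n^3}\right]\le\frac{C\varepsilon k^2}{n^3}.$$
Combining this with (15) and (16) gives
$$\frac1{800k}\le\frac2{10^4k}+\frac{C\varepsilon k^2}{n^3}.$$
Hence $\varepsilon\ge c(n/k)^3$, and Step 1 completes the proof. ∎

### Proof of Theorem 3.2

By independence and Jensen's inequality,
$$\sup_y\big|\mathbb P(\widehat H(U_0)\le y)-\mathbb P(Y\le y)\big|\le\mathcal R.$$
Apply Lemma 2.1 to the representation (2), and then Theorem 3.1. Part (ii) of the lemma gives (i), and part (i) of the lemma gives (ii). ∎

### Proof of Theorem 4.1

We show that the construction of Section 4.1 has $\mathcal R\le C/J$, and then choose $J$.

**Step 1: The limit $\eta\to0$.** This is a layered least squares limit in the sense of Vavasis and Ye (1996); we include the argument. Let $\Psi=(\psi_j(U_i))_{i,j}$. Call $j$ a *pivot* if column $j$ is not in the span of the earlier columns. There is a unique least squares solution $b^*$ supported on the pivots. Put $H^*=\sum_jb_j^*\psi_j$.

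Our fit is $\widehat H=\sum_jb_j\psi_j$, where $b$ minimizes $\sum_j\eta^{-2j}b_j^2$ over $b^*+\ker\Psi$. The kernel has a basis $v^{(j)}=e_j-\sum_ic_{ij}e_i$, indexed by the non-pivots $j$, where the sum is over pivots $i<j$. Optimality gives
$$b_j=\sum_i\eta^{2(j-i)}c_{ij}b_i$$
for each non-pivot $j$. Since $b-b^*=\sum_{j\text{ non-pivot}}b_jv^{(j)}$, we get $\|b-b^*\|\le C_\Psi\,\eta^2\|b\|$.

There are finitely many possible matrices $\Psi$, and $|Y_i|\le1$. So we can fix $\eta$ such that $\|\widehat H-H^*\|_\infty\le1/J$ for every sample.

**Step 2: $H^*$ resamples.** Call a leaf *bad* if it contains at least three training inputs, or two in the same piece. Call $(x,z)$ *good* if its own leaf is not bad, no reserve leaf of its cell is bad, and that reserve contains a training input.

Consider an occupied cell. Its indicator is a pivot, as are the indicators of all its occupied leaves except the last. On the sample, these columns span all leaf indicators of the cell. The remaining choice of pivots and the least squares problem therefore separate over the occupied leaves.

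On a leaf with one input, no bit is a pivot, and $H^*$ equals that input's response. On a leaf with two inputs in different pieces, the only pivot bit is the first bit $\psi$ that separates them. There $H^*=\alpha+\gamma\psi$, and its values $\alpha$ and $\alpha+\gamma$ are the two responses. In both cases the intercept on the leaf is a response.

On an empty leaf, $H^*$ equals the coefficient of the cell indicator. This is the intercept on the last occupied leaf, which is a reserve leaf whenever the reserve is occupied. Consequently, at a good point,
$$H^*(x,z)=Y_{\iota(x,z)},$$
where $\iota$ depends only on the inputs and $U_{\iota(x,z)}$ lies in the cell of $(x,z)$.

A leaf of volume at most $\lambda/n$ is bad with probability at most $(L\lambda)^3+(L\lambda)^2/J$. For the leaf of $(x,z)$ this is at most $C/J$. A cell has at most $CJ^{1/2}\log^{3/2}J$ reserve leaves, each with $\lambda=(J\log J)^{-1/2}$. By a union bound, one of them is bad with probability at most $C/J$. The reserve is empty with probability at most $e^{-\log J}=1/J$. So each $(x,z)$ is good with probability at least $1-C/J$.

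**Step 3: The distributional error.** Fix $x$ and condition on $U_1,\dots,U_n$. Let $m_i$ be the measure of the set of $z$ for which $(x,z)$ is good and $\iota(x,z)=i$. Then
$$m_i\le J^{-2},\qquad\sum_im_i^2\le J^{-2},\qquad\mathbb E\Big(1-\sum_im_i\Big)\le C/J.$$
By Step 1,
$$\sum_im_i\mathbf 1\{Y_i\le y-1/J\}\le\widehat F(y\mid x)\le\sum_im_i\mathbf 1\{Y_i\le y+1/J\}+1-\sum_im_i.$$

The responses are conditionally independent. Symmetrization, followed by Doob's $L^2$ inequality after sorting the responses, gives
$$\mathbb E\Big[\sup_y\Big|\sum_im_i\big(\mathbf 1\{Y_i\le y\}-F(y\mid X_i)\big)\Big|\ \Big|\ U_1,\dots,U_n\Big]\le4\Big(\sum_im_i^2\Big)^{1/2}\le\frac4J.$$
If $m_i>0$, then $\|X_i-x\|\le\sqrt d/J$. By A2, $|F(y\pm1/J\mid X_i)-F(y\mid x)|\le C/J$. These bounds give $\mathcal R\le C/J$.

**Step 4: ReLU features and the choice of $J$.** Each $\psi_j$ is the indicator of a finite union of boxes. Replace these functions by continuous piecewise linear ones that agree with them outside a common set of volume at most $1/(LnJ)$. The probability that any of $U_0,\dots,U_n$ lies in this set is at most $2/J$, so $\mathcal R$ changes by at most $2/J$. Every continuous piecewise linear function is computed by a ReLU network (Arora et al., 2018).

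The number of features is at most
$$C\big(nJ^{1/3}+J^{d+5/2}\log^{3/2}J\big)\log J.$$
Take
$$J=\left\lfloor c_0\min\left\{\Big(\frac{k/n}{\log(k/n)}\Big)^3,\ \Big(\frac k{\log^3k}\Big)^{2/(2d+5)},\ \Big(\frac n{\log n}\Big)^{1/(d+2)}\right\}\right\rfloor$$
with $c_0=c_0(d,L)$ small. If $J<3$, the claimed bound follows from $\mathcal R\le1$. Otherwise $nJ^{-d-2}\ge2L\log J$, and there are at most $k$ features. Adding zero features completes the proof. ∎

### Proof of Corollary 4.1

Independent uniform $X$ and $Y$ satisfy A2. The first statement thus follows from Theorem 3.2(i) and Theorem 4.1.

For the second, put $\kappa=k/n\le n^{1/(3d+7)}$. Then $\kappa^{-3}\ge n^{-3/(3d+7)}$, which exceeds both $1/n$ and $n^{-1/(d+2)}$ by a positive power of $n$. Also,
$$\frac{k^{2/(2d+5)}}{\kappa^3}=\Big(\frac{n^2}{\kappa^{6d+13}}\Big)^{1/(2d+5)}\ge n^{1/((3d+7)(2d+5))}.$$
So for large $n$ the cubic term dominates in both theorems. ∎
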